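\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Q}{\bar\Phi}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\begin{center}
{\bf\Large One Standard Deviation Covers at Least 68\%:}\\[2mm]
{\bf\Large Averages with Asymmetric Errors}\\[2mm]
{\bf\Large in the Quadratic Gaussian Model}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\begin{center}{\bf Abstract}\end{center}
Unbiased measurements are considered whose errors are polynomials of degree
at most two in jointly Gaussian variables. Any average with non-random weights
is shown to lie within one true standard deviation of the true value with at
least the Gaussian probability $0.6826\ldots$, whatever the number of inputs,
their asymmetries and their correlations. The same bound is proved for every
infinitely divisible distribution of finite variance whose L\'evy density is
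completely monotone on each half-line. For asymmetric statistical errors in
this model, and a given upper limit on the correlation coefficients, it yields
an explicit confidence set with guaranteed coverage.
\end{quote}

\section{Introduction}
A measurement with asymmetric errors is usually published as a 68\% confidence
interval. To form an average, such intervals are converted into unbiased values
and variances. Schmelling~\cite{schm} worked out this conversion for parameters
which depend quadratically on Gaussian variables. The outcome is a mean and a
standard deviation, which the reader will again take as a 68\% interval. For
this last step \cite{schm} appeals to the central limit theorem.

The limit theorem is of little help if the inputs are few, strongly skewed or
correlated. Standard deviations and 68\% intervals are then different things,
as stressed in \cite{bbv}, and Chebyshev's inequality says nothing at one
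standard deviation. One may therefore ask how much coverage can be lost in the
worst case. The answer found here is that none is lost, provided the quadratic
model holds, the weights are not random and the true variance is used.

The closest earlier results are due to Sun, Hu and Sun. They proved the
corresponding inequality for the gamma distribution~\cite{shs1} and, case by
case, for eight other families~\cite{shs2}. They also showed that it fails for
some infinitely divisible distributions, and asked for general sufficient
conditions \cite[Question 1.3]{shs1}. Their results cover a central $\chi^2$,
but not the weighted sums of non-central terms which occur in an average.
The condition obtained below covers these sums, as well as all nine families.

The distribution of an average is first placed in a class which is described by
a spectrum of jump sizes. A maximum principle then reduces the problem to a
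single jump size, a case which is settled in the appendix. The result is applied
to hidden correlations and to statistical errors, where the variance has to be
inferred from the data. An example and a discussion of the range of validity
follow.

\section{The Distribution of a Weighted Average}
In the model of \cite{schm} a primary measurement deviates from its mean by a
Gaussian amount $y$ of variance $\sigma^2$, and the Maximum Likelihood estimate of
the parameter $\mu$ is $\mu_{ml}=\mu+\alpha y+\beta y^2$. The quoted errors are
$\sigma_\pm=\alpha\sigma+2\beta\sigma y\pm\beta\sigma^2$, and the unbiased
estimate is
\begin{equation}\label{muhat}
 \hat\mu=\mu_{ml}-\tfrac12(\sigma_+-\sigma_-)=\mu+\alpha y+\beta(y^2-\sigma^2).
\end{equation}
Systematic errors contribute terms of the same form in Gaussian nuisance
parameters. If these are present, probabilities are understood to include the
average over them.

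It will be assumed only that the deviations $\hat\mu_i-\mu$, $i=1,\dots,n$, have
mean zero and are polynomials of degree at most two in finitely many jointly
Gaussian variables. Mixed terms are allowed and the covariance matrix is
arbitrary. This will be called the \emph{quadratic Gaussian model}. For non-random
weights with sum one, put $\bar\mu=\sum_i w_i\hat\mu_i$. After passing to
independent variables and diagonalizing the quadratic part, one has
\begin{equation}\label{diag}
 X=\bar\mu-\mu=\sum_j\left[\alpha_jZ_j+\beta_j(Z_j^2-1)\right]
\end{equation}
with independent standard Gaussians $Z_j$ and coefficients of either sign.

Let $\B$ be the class of distributions which satisfy, for imaginary $\theta$,
\begin{equation}\label{class}
 \av{e^{\theta X}}=e^{\psi(\theta)}
 \qquad\text{with}\qquad
 \psi(\theta)=\frac{\theta^2}{2}\int\frac{\nu(\dd b)}{1-b\theta},
\end{equation}
where $\nu$ is a finite non-negative measure on the real line. The mean is zero
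and the variance $v$ is the total mass of $\nu$. The class is closed under scaling
and under independent sums. A single term of \eqref{diag} has
\begin{equation}
 \psi(\theta)=\frac{\alpha^2\theta^2}{2(1-2\beta\theta)}
   -\frac12\ln(1-2\beta\theta)-\beta\theta
 =\frac{\theta^2}{2}\left[\frac{\alpha^2}{1-2\beta\theta}
   +\int_0^{2\beta}\frac{b\,\dd b}{1-b\theta}\right].
\end{equation}
Here $\nu$ consists of a mass $\alpha^2$ at $2\beta$ and the density $|b|$ between
$0$ and $2\beta$. The error of the average therefore belongs to $\B$.

A member of $\B$ will be called \emph{elementary} if $\nu$ is concentrated at one
point $b$. For $b=0$ it is Gaussian. Otherwise it is the distribution of
$b(Y-\lambda)$, where $Y$ is a sum of independent unit exponentials whose number is
Poisson distributed with mean $\lambda=v/(2b^2)$. A general $\nu$ thus describes an
infinitely divisible distribution with L\'evy density
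\begin{equation}
 \int_{bx>0}e^{-x/b}\,\frac{\nu(\dd b)}{2|b|^3},\qquad x\ne0 .
\end{equation}
By Bernstein's theorem the mixtures of decaying exponentials are the completely
monotone functions. Hence $\B$ consists of all centred infinitely divisible
distributions of finite variance whose L\'evy density is completely monotone in
$|x|$ on each half-line. It is a two-sided form of the class studied by
Bondesson~\cite{bond}.

\section{Reduction to a Single Jump Size}
Let $\varphi$ and $\Q$ be the density and the upper tail of the standard Gaussian,
and define
\begin{equation}
 c_1=\varphi(1)=0.241970\ldots,\qquad c_0=2\Q(1)-\varphi(1)=0.075339\ldots
\end{equation}
Instead of fixing the variance it is useful to consider the inequality
\begin{equation}\label{lin}
 P(|X|>t)\le c_0+c_1\,\frac{\av{X^2}}{t^2}\qquad\text{for all }t>0 .
\end{equation}
As a function of $\av{X^2}/t^2$, the right-hand side is the tangent to the Gaussian
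tail probability at one standard deviation. The appendix proves \eqref{lin} for
the elementary distributions. It will now be extended to all of $\B$.

The argument is modelled on Eldan's stochastic localization~\cite{eldan}, in the
form where the noise is restricted so as to preserve a given quantity
\cite{klartag,kv}. No stochastic process is needed. Its diffusion and its drift are
replaced by two variations of $\nu$ whose effects cancel.

By scaling one may take $t=1$. Let $u$ be a smooth function of compact support
with $0\le u\le1$ and $u=1$ on $[-1,1]$. Writing
$u(x)=\int\tilde u(\xi)e^{i\xi x}\dd\xi$, one has
\begin{equation}
 \av{u(X)}=L[1]\qquad\text{with}\qquad
 L[g]=\int\tilde u(\xi)\,g(i\xi)\,e^{\psi(i\xi)}\,\dd\xi .
\end{equation}
Since $|e^\psi|\le1$ and $\tilde u$ decays faster than any power, all derivatives
below may be taken under the integral. Consider first measures with masses $v_j$
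at points $b_j$, $j=1,\dots,k$, so that
\begin{equation}
 \psi=\frac{\theta^2}{2}\sum_jv_jR_j,\qquad R_j=\frac1{1-b_j\theta},
 \qquad v=\sum_jv_j .
\end{equation}
For fixed $k$, $B$ and $\varepsilon>0$, the continuous function
\begin{equation}
 J=1-\av{u(X)}-c_0-c_1v+\varepsilon v^2
\end{equation}
attains its maximum on the set $v_j\ge0$, $v\le5$, $|b_j|\le B$. Suppose that at
the maximum $v<5$, and that there are two masses $v_1,v_2>0$ with
$\Delta=b_1-b_2\ne0$. Put $A=\theta^2R_1R_2$.

The first variation replaces $v_1$ by $v_1+2sb_1/\Delta$ and $v_2$ by
$v_2-2sb_2/\Delta$. It is admissible for small $s$ of either sign. Because
$b_1R_1-b_2R_2=\Delta R_1R_2$, it changes $\psi$ into $\psi+sA$ and $v$ into $v+2s$.
At a maximum therefore
\begin{equation}\label{var1}
 0\ge\left.\frac{\dd^2J}{\dd s^2}\right|_{s=0}=-L[A^2]+8\varepsilon .
\end{equation}
For the second variation one uses $\theta R_1R_2=(R_1-R_2)/\Delta$ and
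$R_j^2=R_j+b_j\,\partial R_j/\partial b_j$, which give
\begin{equation}
 A^2=\frac{\theta^2}{\Delta^2}\left[b_1\frac{\partial R_1}{\partial b_1}
   +b_2\frac{\partial R_2}{\partial b_2}-\frac{b_1+b_2}{\Delta}(R_1-R_2)\right].
\end{equation}
Let the parameters move with the velocities
\begin{equation}
 \dot b_j=-\frac{2b_j}{v_j\Delta^2}\quad(j=1,2),\qquad
 \dot v_1=-\dot v_2=\frac{2(b_1+b_2)}{\Delta^3}.
\end{equation}
This keeps $v$ fixed and does not increase $|b_j|$, so it is admissible for small
positive times. It gives $\dot\psi=-A^2$, and hence
\begin{equation}\label{var2}
 0\ge\dot J=L[A^2].
\end{equation}
Adding \eqref{var1} and \eqref{var2} yields $0\ge8\varepsilon$, which is impossible.

At the maximum, then, either $v=5$ or the distribution is elementary. In the first
case $J\le25\varepsilon$ because $c_0+5c_1>1$. In the second case
$J\le25\varepsilon$ by the appendix. Letting $\varepsilon\to0$ one obtains
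\begin{equation}\label{smooth}
 1-\av{u(X)}\le c_0+c_1v
\end{equation}
for every $\nu$ of finite support, the case $v>5$ being trivial. A general $\nu$
is a weak limit of such measures with the same mass. Since $1/(1-ib\xi)$ is
bounded and continuous in $b$, the functions $\psi$ converge pointwise and
\eqref{smooth} passes to the limit. Finally one lets $u$ decrease to the indicator
of $[-1,1]$.

Both sides of \eqref{lin} are linear in the distribution, so mixtures can be
admitted as well. The result is the following.

\medskip\noindent
\emph{Inequality \eqref{lin} holds for every distribution in $\B$, and for every
mixture of such distributions which has finite variance. In particular}
\begin{equation}\label{main}
 P\left(|X|\le\sqrt{\av{X^2}}\right)\ \ge\ P_0=1-2\Q(1)=0.6826\ldots
\end{equation}
\emph{The constant is attained by the Gaussian.}

\section{Hidden Correlations}
Within the quadratic Gaussian model, correlations only change the coefficients in
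\eqref{diag}. They can make the average far from Gaussian, for example by
cancelling the linear terms, but they cannot take it out of $\B$. If $C$ is the
true variance of the average and a non-random value $C_q>0$ is quoted,
\eqref{lin} gives
\begin{equation}\label{deficit}
 P\left(|\bar\mu-\mu|\le\sqrt{C_q}\right)\ \ge\ P_0-c_1\left(\frac{C}{C_q}-1\right).
\end{equation}
Any upper bound on the variance thus guarantees the nominal confidence level. No
further knowledge of the correlations or the asymmetries is required.

The same formula limits the damage done by correlations which were overlooked. If
the true variance exceeds the quoted one by 20\%, the coverage is at least 63.4\%,
to be compared with 63.9\% for purely Gaussian errors. Since mixtures are allowed,
the correlations may also be drawn from a prior distribution, as long as the inputs
are unbiased for each draw. Then \eqref{deficit} holds for the mean coverage, with
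$C$ the mean variance.

Note that \eqref{deficit} makes no statement about errors which are rescaled with
the observed $\chi^2$, as in \cite{schm}, because there $C_q$ is random.

\section{Statistical Errors}
For asymmetric statistical errors the variance $C_i$ of an input is not reported.
Only its unbiased estimate
$\hat C_i=\frac14(\sigma_++\sigma_-)^2-\frac12(\sigma_+-\sigma_-)^2$ is available,
and \eqref{main} cannot be applied to it directly.

\subsection{A Confidence Set with Guaranteed Coverage}
The difficulty is removed by an identity from \cite{schm}, which is exact for inputs
of the form \eqref{muhat}: with $\gamma_i=2(\sigma_+-\sigma_-)$ one has
$\hat C_i-C_i=\gamma_i(\hat\mu_i-\mu)$. For a trial value $m$ define
\begin{equation}
 C_i(m)=\hat C_i-\gamma_i(\hat\mu_i-m).
\end{equation}
This can be calculated from the published numbers, and $C_i(\mu)=C_i$. Any other
input of the quadratic Gaussian model whose variance is known, such as one with
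symmetric statistical and asymmetric systematic errors, is included by setting
$C_i(m)=C_i$ and $\gamma_i=0$. All $C_i$ are taken to be positive.

One can now test each trial value with its own variance, as in Wilson's score
interval~\cite{wilson}. Assume that no correlation coefficient between different
$\hat\mu_i$ exceeds a given $\rho\in[0,1]$, and retain those $m$ for which all
$C_i(m)$ are positive and
\begin{equation}\label{score}
 \left[\sum_i\frac{\hat\mu_i-m}{C_i(m)}\right]^2\le
 (1-\rho)\sum_i\frac1{C_i(m)}+\rho\left[\sum_i\frac1{\sqrt{C_i(m)}}\right]^2 .
\end{equation}
At $m=\mu$ the sum on the left has non-random coefficients and so belongs to $\B$,
while the right-hand side is an upper bound on its variance. By \eqref{main},
\emph{the set \eqref{score} contains $\mu$ with probability at least $P_0$.} This
holds for every $n$ and involves no expansion in the $\gamma_i$. The choice $\rho=1$
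requires no information about the correlations. Equality holds for Gaussian inputs
whose correlation coefficients all equal $\rho$.

For independent inputs and weights fixed in advance, the same argument applies to the
set $(\bar\mu-m)^2\le\sum_iw_i^2C_i(m)$. This is the interval
\begin{equation}\label{closed}
 \bar\mu+\frac\Gamma2\ \pm\ \sqrt{\sum_iw_i^2C_i(\bar\mu)+\frac{\Gamma^2}{4}}
 \qquad\text{with}\qquad\Gamma=\sum_iw_i^2\gamma_i ,
\end{equation}
understood to be empty if the radicand is negative. For $n=1$ it becomes
\begin{equation}
 \mu_{ml}+\tfrac12(\sigma_+-\sigma_-)\ \pm\
 \sqrt{\tfrac14(\sigma_++\sigma_-)^2+\tfrac12(\sigma_+-\sigma_-)^2}.
\end{equation}
Both asymmetry terms have the opposite sign to those in $\hat\mu$ and $\hat C$. They
are exactly the terms found in \cite{schm} for systematic errors. The two kinds of
error thus need different corrections for an unbiased estimate, but lead to the same
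guaranteed interval.

\subsection{A Numerical Example}
In the example of \cite{schm} a Gaussian measurement $x$ has mean $\sqrt\mu$ and
variance $0.5$, with $\mu=25$. Then $\hat\mu=x^2-0.5$, $\gamma=2$ and $C(m)=2m+0.5$.
For a single measurement the interval \eqref{closed} covers the true value when
$|x^2-25.5|\le\sqrt{50.5}$. This corresponds to standardized deviations of $x$
between $-1.006$ and $1.004$, and has probability 68.5\%. The simpler interval
$\hat\mu\pm\hat C^{1/2}$ covers it when $|x^2-26.5|\le\sqrt{51.5}$, i.e.\ between
$-0.854$ and $1.136$, with probability 67.6\%. Inserting the estimated variance
therefore does lose the guarantee.

If two such measurements have fully anticorrelated primary deviations, the error of
their mean is proportional to $Z^2-1$. Its true standard deviation then covers
88.0\%.

\section{Range of Validity}
The bound \eqref{main} reaches well beyond the quadratic model. After centring, and
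whenever the variance is finite, $\B$ contains the generalized gamma convolutions and
their two-sided extensions. These include the gamma, log-normal, Pareto, inverse
Gaussian, Laplace, logistic and Gumbel distributions, and the Weibull distribution
with shape at most one~\cite{bond}. Student's distribution is a mixture of centred
Gaussians. The bound $P_0$ for the nine families of \cite{shs1,shs2} is thereby
recovered. It also follows for any linear combination of independent variables
taken from these families, so that inputs with different error models can be
averaged together.

Three natural extensions are false. First, degree two cannot be replaced by degree
three. The variable $Z-\varepsilon(Z^3-3Z)$ has variance $1+6\varepsilon^2$ and takes
the values $\pm(1+2\varepsilon)$ at $Z=\pm1$, so its coverage is
$P_0-4c_1\varepsilon+O(\varepsilon^2)$. Second, infinite divisibility alone is not
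enough, since a Poisson variable of mean 3 gives 61.6\%~\cite{shs2}. Third, the
Gaussian is not the worst case at two standard deviations. An exponential variable,
which is a quadratic form in two Gaussians, gives 95.02\% instead of
95.45\%~\cite{shs1}.

\section{Summary and Conclusions}
In the quadratic Gaussian model, and for non-random weights, the 68\% usually attached
to the true standard deviation of an average is an exact lower bound. This does not
depend on the number of measurements, on their asymmetries or on their correlations.
The reason is a general inequality for distributions with completely monotone L\'evy
density, which also provides a sufficient condition of the kind asked for in
\cite{shs1}.

Underestimating the variance by a fixed amount costs at most the coverage given in
\eqref{deficit}. For asymmetric statistical errors the guarantee is retained by
evaluating the variances at the trial value of the parameter, as in \eqref{score} and
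\eqref{closed}.

\appendix
\section*{Appendix: The Elementary Distributions}
Here \eqref{lin} is proved for an elementary $X$, which may be taken to have unit
variance. With $q(t)=P(|X|\ge t)$ and $h(t)=c_0+c_1/t^2$, it will be shown that
$q\le h$.

The basic Gaussian estimate is
\begin{equation}\label{G}
 2\Q(z)\le c_0+c_1(2-z)^2\qquad\text{for all real }z .
\end{equation}
Indeed, the right side minus the left side vanishes together with its derivative at
$z=1$, and its second derivative is $2\varphi(1)-2z\varphi(z)\ge0$. It follows that
\begin{equation}\label{G2}
 2\Q(t)\le2\Q(2-1/t)\le h(t),
\end{equation}
which settles the Gaussian case.

In all other cases one has, up to a sign, $X=(Y-\lambda)/a$ with $a=\sqrt{2\lambda}$.
There is an atom at $-a/2$ and a density $f$ to the right of it. In terms of the
Poisson probabilities $p_\lambda(k)$,
\begin{equation}\label{series}
 T(\lambda,y)=P(Y>y)=\sum_{k\ge0}p_y(k)\sum_{j>k}p_\lambda(j),\qquad y\ge0 ,
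\end{equation}
so that $\partial_\lambda T=\sum_kp_y(k)p_\lambda(k)$ and
$-\partial_yT=\sum_kp_y(k)p_\lambda(k+1)$. With $r=\sqrt{2y}$ and $x=ar$ these sums
are modified Bessel functions, and
\begin{equation}\label{dT}
 \dd T=a\,e^{-(a^2+r^2)/2}\left[I_0(x)\,\dd a-I_1(x)\,\dd r\right].
\end{equation}
Thus $\dd T$ has the sign of $V(x)\,\dd a-x\,\dd r$, where $V=xI_0/I_1$. By the
central limit theorem, $T\to\Q(z)$ if $a\to\infty$ and $r-a\to z$.

\subsection*{Bounds on the Two Tails}
The function $V$ satisfies $xV'=x^2+2V-V^2$ and $V(0)=2$. For $x>0$ this implies
\begin{align}
 V(x)&\ge S &&\text{if }\ S^2-S\le x^2, \label{Vlow}\\
 V(x)&\le W=\sqrt{x^2+K} &&\text{if }\ K>0\ \text{ and }\ W+K/W\le K. \label{Vup}
\end{align}
The first bound is known~\cite{amos}. To verify it, note that $V$ starts above
$S_0=\frac12+\sqrt{x^2+1/4}$. At a first contact one would have $xV'=S_0>xS_0'$, which
is impossible. In \eqref{Vup} the condition forces $K>4$, so that $V$ starts below
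$W$, and the condition holds strictly at all smaller $x$. A first contact there would
give $xV'=2W-K<W-K/W=xW'$, which is again impossible.

For the upper tail put $r^2=a^2+2ta$. Then
\begin{equation}\label{up}
 P(X\ge t)\le\Q(z_+)\quad\text{with}\quad z_+=r-a+\frac1{r+a},
 \qquad\text{if }\ ta\ge\tfrac12 .
\end{equation}
To see this, increase $M=r+a>1$ to infinity at fixed $z_+$. The condition
$r^2-a^2=z_+M-1\ge1$ is preserved, $a$ increases, and the slope is
$\zeta=\dd r/\dd a=(M^2+1)/(M^2-1)$. Since $4x=M^2-(r-a)^2\le M^2-M^{-2}$, one has
$\zeta-1/\zeta=4/(M^2-M^{-2})\le1/x$. Hence \eqref{Vlow} applies to $S=x\zeta$, and
$T$ increases to its limit $\Q(z_+)$. Using $r^2-a^2=2ta$, one also finds
\begin{equation}\label{amgm}
 z_+=(r-a)+\frac1{r-a}-\frac1t\ \ge\ 2-\frac1t .
\end{equation}

For the lower tail let $t\le a/2$ and put $r^2=a^2-2ta$. Then
\begin{equation}\label{low}
 P(X\le-t)\le\Q(z_-)\quad\text{with}\quad z_-=a-\sqrt{r^2+1},
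 \qquad\text{if }\ z_-(a-z_-)\ge1 .
\end{equation}
Here one increases $a$ at fixed $z_-$, which preserves the condition. Along this curve
$x\,\dd r/\dd a=a(a-z_-)=\sqrt{x^2+a^2}$, and the condition in \eqref{low} is that of
\eqref{Vup} with $K=a^2$. Thus $1-T$ increases to its limit $\Q(z_-)$.

The same reasoning shows that \emph{$q(1)$ increases with $a$ for $a\ge2$}. For the
lower tail, $t=1$ is the curve $z_-=1$. For the upper tail,
$S=x\,\dd r/\dd a=a(a+1)$ satisfies $S^2-S=x^2-a$, so that \eqref{Vlow} applies.

Two ranges of $t$ can now be dealt with. If $t>a/2$ there is no lower tail. Then
$q\le h/2$ for $ta\ge\frac12$ by \eqref{up}, \eqref{amgm} and \eqref{G2}, while for
$ta<\frac12$ one has $q\le P(Y>0)\le a^2/2\le1/(8t^2)\le h$. If $1\le t\le a/2$, then
$z_-\ge t$ and $a-z_-\ge1$. Both tail bounds apply, and each tail is at most $h/2$.
There remains the range $t\le\min(1,a/2)$.

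\subsection*{Bounds on the Density}
From the series for $\partial_yT$ one has
$f\le\sqrt{2\lambda}\max_{k\ge1}p_\lambda(k)$. The maximum of
$\sqrt{2\lambda}\,p_\lambda(k)$ over $\lambda$ is
$m_k=\sqrt2\,(k+\frac12)^{k+1/2}e^{-k-1/2}/k!$. These numbers decrease, because
$\ln(m_k/m_{k-1})=\int_{k-1/2}^{k+1/2}\ln s\,\dd s-\ln k<0$. As
$p_\lambda(1)\le p_\lambda(2)$ for $\lambda\ge2$, this gives
\begin{equation}
 f\le m_1<0.580\quad\text{always},\qquad f\le m_2<0.574\quad\text{for }a\ge2 .
\end{equation}
For $0<t\le1$ the inequality $I_1(x)\le I_{1/2}(x)\le e^x/\sqrt{2\pi x}$ yields
\begin{equation}
 f(t)\le F(t,a)=\omega^{-3/2}\,\varphi\!\left(\frac{2t}{1+\omega}\right)
 \qquad\text{with}\qquad\omega=\sqrt{1+2t/a}.
\end{equation}
At fixed $t$ one has $\partial_\omega\ln F=4t^2/(1+\omega)^3-3/(2\omega)<0$, so $F$
increases with $a$ towards $\varphi(t)$. At fixed $a$,
\begin{equation}
 -t\,\partial_t\ln F=\frac{2t^2}{\omega(1+\omega)}+\frac34\left(1-\frac1{\omega^2}\right)
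\end{equation}
lies between $0$ and $7/4$. Hence $F$ decreases and $t^3F$ increases with $t$. From
$F(0.85,2)<0.195$ and $F(0.85,\sqrt6)<0.205$ one obtains
\begin{equation}\label{dens}
 f(t)+f(-t)\le0.78\qquad\text{for }a\le\sqrt6\ \text{ and }\ 0.85\le t\le1 .
\end{equation}
Likewise $t^3[f(t)+f(-t)]\le0.85^3\cdot0.78<2c_1$ for $a\le\sqrt6$ and $t\le0.85$.
For any $a$ and $t\le0.8$, the same quantity is at most
$0.8^3[0.58+\varphi(0.8)]<2c_1$.

Now $q$ is continuous on $(0,a/2]$, and $(h-q)'=f(t)+f(-t)-2c_1/t^3$ in the interior.
Within this interval $h-q$ therefore decreases up to $t=0.85$ if $a\le\sqrt6$, and up
to $t=0.8$ in any case. Three ranges of $a$ have to be distinguished.

\subsection*{The Range $a\le1.7$}
It suffices to consider $t=a/2$. With $\tau(\lambda)=T(\lambda,2\lambda)$ the claim is
\begin{equation}
 H(\lambda)=c_0+\frac{2c_1}{\lambda}-e^{-\lambda}-\tau(\lambda)\ge0
 \qquad\text{for }0<\lambda\le1.445 .
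\end{equation}
Here $x=2\sqrt2\lambda$ and $\tau'=e^{-3\lambda}(I_0-\sqrt2I_1)$. Since
$V\ge x+\frac12$ by \eqref{Vlow},
\begin{equation}
 \tau''=e^{-3\lambda}I_1\left(5\sqrt2+\frac{4-7V}{x}\right)
 \le\frac1{\sqrt{2\pi x}}\left(5\sqrt2-7+\frac1{2x}\right).
\end{equation}
After multiplication by $\lambda^3$, both this bound and $e^{-\lambda}$ increase on the
range considered. Their values at $\lambda=1.445$ give
$\lambda^3H''\ge4c_1-0.116-0.712>0$, so $H$ is convex. The series \eqref{series} and
its derivatives give, to five decimals,
\begin{equation}
\begin{aligned}
 \tau(1.2)&=0.17646, &\qquad \tau'(1.2)&=-0.03346,\\
 H(1.2)&=0.00097, &\qquad H'(1.2)&=-0.00141 .
\end{aligned}
\end{equation}
The tangent at $\lambda=1.2$, and with it $H$, thus exceeds $0.0005$ for all
$\lambda\le1.445$.

\subsection*{The Range $1.7\le a\le\sqrt6$}
It suffices to consider $0.85\le t\le t_1=\min(1,a/2)$. There \eqref{dens} gives
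$q(t)+0.78\,t\le q(t_1)+0.78\,t_1$. By the inequality of the arithmetic and geometric
means, $h(t)+0.78\,t\ge c_0+3(0.39^2c_1)^{1/3}>1.0732$. It is therefore enough to show
\begin{equation}\label{mid}
 q(t_1)+0.78\,t_1\le1.0732 .
\end{equation}
For $a\ge2$ one has $t_1=1$, and $q(1)$ is largest at $\lambda=3$. There
\eqref{series} gives
\begin{equation}
 T(3,3+\sqrt6)=0.15125,\qquad 1-T(3,3-\sqrt6)=0.14133 ,
\end{equation}
so the left side of \eqref{mid} is below $1.0727$. For $a\le2$ it is, by \eqref{up}, at
most
\begin{equation}
 e^{-a^2/2}+\Q\!\left((\sqrt2-1)(a+1/a)\right)+0.39\,a .
\end{equation}
On $[1.7,2]$ the second derivative of the first term exceeds $0.25$, and that of the
second term exceeds $-2(\sqrt2-1)\varphi(0)/a^3>-0.07$. The function is therefore
convex. Its values at the end points are below $1.071$ and $1.066$, which proves
\eqref{mid}.

\subsection*{The Range $a\ge\sqrt6$}
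It suffices to consider $t=1-\delta$ with $0\le\delta\le0.2$. Put $b=1/a\le1/\sqrt6$.

For the lower tail write $z_-=1-d$. Then $d\ge0$, and the definition of $z_-$ becomes
$\delta=(1-b)d+bd^2/2$. Thus $d\le\delta/(1-b)<0.34$ and
$z_-(a-z_-)\ge0.66(\sqrt6-0.66)>1$, so \eqref{low} applies. Moreover
\begin{equation}\label{sqm}
 (2-z_-)^2=1+\frac{2\delta}{1-b}+\frac{1-2b}{1-b}\,d^2
 \le1+\frac{2\delta}{1-b}+(1+b)\delta^2 ,
\end{equation}
where $0\le1-2b\le(1+b)(1-b)^3$ has been used.

For the upper tail, the value at $t=1$ is
\begin{equation}
 z_+=1+\frac{b^2}{(1+\sqrt{1+2b})(1+b+\sqrt{1+2b})}\ge1+\eta,
 \qquad\eta=0.1545\,b^2 .
\end{equation}
On passing to $t=1-\delta$, $z_+$ decreases by no more than $r$ does, hence by at most
$\kappa\delta$ with $\kappa=2/(\sqrt{1+2b}+\sqrt{1+1.6\,b})$. The upper tail is
therefore at most $\Q(z)$ with $z=1+\eta-\kappa\delta$, and
\begin{equation}\label{sqp}
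 (2-z)^2\le1-2\eta+\eta^2+2\kappa\delta+\kappa^2\delta^2
 \le1-0.305\,b^2+2\kappa\delta+\kappa^2\delta^2 .
\end{equation}
As the reciprocal of a positive concave function, $\kappa$ is convex in $b$, and so
is $\kappa^2$. It equals $1$ at $b=0$ and $0.75943\ldots$ at $b=1/\sqrt6$. Comparison
with the chords gives
\begin{equation}
 \kappa^2\le1-b\qquad\text{and}\qquad\kappa+\frac1{1-b}\le2+1.101\,b .
\end{equation}
Adding \eqref{sqm} and \eqref{sqp}, and using $1.101^2<4\cdot0.305$, one finds
\begin{equation}
\begin{aligned}
 (2-z_-)^2+(2-z)^2&\le2+4\delta+2\delta^2+2.202\,b\delta-0.305\,b^2\\
 &\le2+4\delta+6\delta^2\le\frac2{t^2}.
\end{aligned}
\end{equation}
By \eqref{G} this gives $q(t)\le\Q(z_-)+\Q(z)\le h(t)$, which completes the proof.

\end{document}
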